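# Optimal Control of Diffusions with Hard Terminal Restrictions on States Driven by Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum principle is obtained for controlled diffusions in which some or all states are prescribed almost surely at the terminal time. The hypotheses are bounds and continuity conditions on first derivatives, together with an $L_2$-controllability condition on intervals shrinking to the terminal time. The restricted states may be driven by Brownian motion, and the control may reach them only through a pair of matrices satisfying Kalman's rank condition. Seierstad's maximum principle is a special case. For twice differentiable systems having an additional unconstrained control that enters the drift linearly, the diffusion coefficient may also depend on a control with nonconvex range. Peng's inequality can then fail, and a corrected inequality is proved.

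## 1. Introduction

Maximum principles are classical for diffusions whose terminal state is free or is restricted only through expected values; see Kushner [1], Peng [2], and Yong and Zhou [3]. A hard restriction prescribes terminal values almost surely. Seierstad [4, Theorem 2.1] proved a maximum principle for this case under three structural conditions. No Brownian motion occurs in the equations of the restricted states, the control moves all these states directly near the terminal time $T$, and the diffusion coefficient is free of the control.

Among other work on hard restrictions, Ji and Zhou [5] pass to a backward equation and use the terminal state as a control. Liu, Lü, Zhang, and Zhang [6] obtain Fritz John conditions under finite codimensionality in $L_2$. Zhang and Zhang [7] treat linear-quadratic problems in which every square integrable target is attainable. The multipliers in [6, 7] lie in $L_2$, whereas in the problems below no such multiplier need exist. Lü, Yong, and Zhang [8] showed that Itô integrals are time integrals of adapted processes, and controllability and norm optimal control of linear systems were developed along these lines in [9]. For linear systems with power or quadratic costs, hard restrictions lead to singular backward equations [10–12].

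Theorem 2.1 below contains Seierstad's theorem and removes the first two conditions. The controls remain absolutely continuous. To handle state dependent noise in the restricted states, it suffices that drift variations of size $(T-t)^{-1/2}$ are available, and this exponent cannot be improved in the normal form of the principle. Theorem 2.4 removes the third condition for twice differentiable systems with an unconstrained additive steering control. There Peng's second adjoint process is replaced by the value of a linear-quadratic problem that inherits the hard restriction. To my knowledge, both theorems are new. As in [4], the controllability condition involves balls in $L_2$, so uniformly bounded drift variations are not covered.

The space of terminal values, the metric on controls, and the switching argument are adapted from [4]. The use of Ekeland's principle [13] follows the standard penalty method; see Li and Yong [14]. Removing on each interval the error created on the preceding one is also the idea of the source term method in [15]. The scaling of Gramians on short intervals goes back to Seidman [16].

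## 2. The Control Problem and the Statement of the Necessary Conditions

Let $X=\mathbb R^{n^*}$ and $Y=\mathbb R^{m^*}$, $m^*\le n^*$, and let $\pi:X\to Y$ select the first $m^*$ coordinates. Let $U$ be a Borel set in a Euclidean space. The space $(\Omega,\Phi,\Phi_t,P)$ satisfies the usual conditions and carries a finite dimensional $\Phi_t$-Brownian motion $B=(B^j)$. All processes are progressively measurable.

Write $E_t=E[\,\cdot\mid\Phi_t]$, write $|\cdot|_\kappa$ for the norm of $L_\kappa(\Omega)$, and put $\|z\|_\kappa=|\sup_t|z_t||_\kappa$. Sums over $j$ are suppressed in expressions such as $\sigma_xq\,dB=\sum_j\sigma^j_xq\,dB^j$. Gradients are identified with vectors.

The state $x^u$ solves
$$dx=f(t,x,u_t)\,dt+\sigma(t,x)\,dB,\qquad x_0\in X\text{ given}.\tag{2.1}$$
For a given $\Phi_T$-measurable $\tilde y$, the problem is
$$\max_{u\in U'}J(u),\quad J(u)=E\Big[\int_0^Tf_0(t,x^u_t,u_t)\,dt+g(x^u_T)\Big],\quad\text{subject to }\pi x^u_T=\tilde y\text{ a.s.}\tag{2.2}$$
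The basic assumptions are as follows.

**(A1)** The functions $f,\sigma,f_0,g$ may depend on $\omega$. They are jointly measurable, with the progressive $\sigma$-algebra for $f,\sigma,f_0$ and with $\Phi_T$ for $g$. They are $C^1$ in $x$, and
$$|f_x|+|\sigma_x|\le M,\qquad |f_{0x}|+|g_x|\le M(1+|x|),\qquad E\int_0^T|\sigma(t,0)|^2dt+E|g(0)|<\infty.$$

**(A2)** The set $U'$ consists of $U$-valued processes satisfying
$$\int_0^T\big(|f(t,0,u_t)|_2+|f_0(t,0,u_t)|_1\big)dt<\infty.\tag{2.3}$$
If $u^i\in U'$ and $(O_i)$ is a countable Borel partition of $[0,T]$, then the process equal to $u^i$ on $O_i$ belongs to $U'$, provided that it satisfies (2.3).

Equation (2.1) then has a unique solution, and $\|x^u\|_2<\infty$.

A *scale* consists of times $0=t_0<t_1<\cdots\uparrow T$ and invertible $m^*\times m^*$ matrices $D_k$ with $\sum_k|D_k|<\infty$. Put $I_k=[t_k,t_{k+1})$, $h_k=t_{k+1}-t_k$, and
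$$N_t=h_kD_{k+1}^{-1}\pi,\qquad N'_t=h_k^{1/2}D_{k+1}^{-1}\pi\qquad(t\in I_k).\tag{2.4}$$
The matrix $D_k$ will measure how far the control can move $\pi x$ during $I_k$. The next assumptions say that disturbances arising during $I_k$ have a size that can be handled during $I_{k+1}$.

**(S1)** Everywhere, $|Nf_x|+|N'\sigma_x|\le M$.

**(S2)** For each $\varepsilon>0$ there are $\delta>0$ and $b<T$ such that, for all $t\ge b$, $\omega$, and $u$, the functions $Nf_x$ and $N'\sigma_x$ change by at most $\varepsilon$ when $x$ changes by at most $\delta$.

Let $u^*$ be optimal, with state $x^*$. A star on a coefficient means evaluation along this pair. Put $\Delta^vf=f(t,x^*,v)-f(t,x^*,u^*)$, and similarly for other functions. For integrable $\phi\ge1$ and $R>0$, let $\mathcal A(\phi,R)$ be the set of $v\in U'$ with
$$|\Delta^vf|_2+|\Delta^vf_0|_1\le\phi(t),\qquad|N_t\Delta^vf|_2\le R\qquad\text{for a.e. }t.\tag{2.5}$$
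A control belonging to some such set is called *moderate*. Let $\mathbb B_k$ be the closed unit ball of $L_2(\Phi_{t_k};Y)$. The controllability condition is the following, with closure taken in $L_2$.

**(C)** There are $\phi$, $R$, $\alpha>0$, $k_0$, and random vectors $\zeta_k$ such that, for $k\ge k_0$,
$$\zeta_k+\alpha\mathbb B_k\subset\operatorname{clco}\Big\{D_k^{-1}\int_{I_k}\pi\Delta^vf\,dt:\ v\in\mathcal A(\phi,R)\Big\}.\tag{2.6}$$

The multiplier acts on the space
$$\mathcal Y=\Big\{\xi=\sum_{k\ge0}D_k\eta_k:\ \eta_k\in L_2(\Phi_{t_k};Y),\ \sup_k|\eta_k|_2<\infty\Big\}.\tag{2.7}$$
Let $|\xi|_{\mathcal Y}$ be the infimum of $\sup_k|\eta_k|_2$ over all representations of $\xi$. This is a norm, because $|\xi|_2\le|\xi|_{\mathcal Y}\sum_k|D_k|$.

For $u,v\in U'$, put $a^{v,u}=f(t,x^u,v)-f(t,x^u,u)$, and define $a_0^{v,u}$ from $f_0$ in the same way. With derivatives taken along $(x^u,u)$, define $q=q^{v,u}$ and $J'(v,u)$ by
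$$\begin{gathered}dq=(f_xq+a^{v,u})\,dt+\sigma_xq\,dB,\qquad q_0=0,\\ J'(v,u)=E\Big[\int_0^T(f_{0x}q+a_0^{v,u})\,dt+g_xq_T\Big].\end{gathered}\tag{2.8}$$
For $\eta\in L_2(\Phi_t;X)$, let $y^{t,\eta}$ solve $dy=f_x^*y\,ds+\sigma_x^*y\,dB$ on $[t,T]$ with $y_t=\eta$.

The Hamiltonian and the adjoint equation are
$$\begin{gathered}H(t,x,u)=\Lambda_0f_0+\langle p_t,f\rangle+\sum_j\langle r^j_t,\sigma^j\rangle,\\ dp=-H^*_x\,dt+r\,dB+dp^\perp\quad\text{on }[0,T).\end{gathered}\tag{2.9}$$
On each $[0,b]$, $b<T$, a solution is required to have $\|p\|_2<\infty$ and $E\int|r|^2dt<\infty$, and $p^\perp$ must be a square integrable càdlàg martingale, starting at zero and orthogonal to $B$. For the Brownian filtration, $p^\perp=0$.

**Theorem 2.1.** *Let $u^*$ be optimal in (2.2). Assume (A1) and (A2), and assume (S1), (S2), and (C) for some scale.*

*(i) There are $\Lambda_0\ge0$ and $\nu\in\mathcal Y^*$, not both zero, such that for every moderate $v$ we have $\pi q_T^{v,u^*}\in\mathcal Y$ and*
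$$\Lambda_0J'(v,u^*)+\nu(\pi q_T^{v,u^*})\le0.\tag{2.10}$$

*(ii) Equation (2.9) has a solution satisfying, for $t<T$ and $\eta\in L_2(\Phi_t;X)$,*
$$E\langle p_t,\eta\rangle=\Lambda_0E\Big[\int_t^Tf_{0x}^*y^{t,\eta}_s\,ds+g_x^*y_T^{t,\eta}\Big]+\nu(\pi y_T^{t,\eta}).\tag{2.11}$$
*For every $v\in U'$, $E\Delta^vH\le0$ for a.e. $t$. If $U'$ contains all $U$-valued processes satisfying (2.3), then, for every $u\in U$,*
$$H(t,x_t^*,u)\le H(t,x^*_t,u^*_t)\qquad\text{for a.e. }t,\text{ a.s.}\tag{2.12}$$

*(iii) If $\zeta_k=0$ for all large $k$, then $\Lambda_0>0$. Normalize $\Lambda_0=1$. There is a martingale $\mu$ on $[0,T)$, with each $\mu_t$ in $L_2$, such that $\nu(\xi)=\lim_kE\langle\mu_{t_k},\xi\rangle$ for $\xi\in\mathcal Y$. For some constant $C$,*
$$\sum_{k\ge l}|D_k^\top\mu_{t_k}|_2\le C\int_{t_l}^T\phi\,dt\qquad(l\ge0),\tag{2.13}$$
*and the following transversality condition holds:*
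$$|p_t-\pi^\top\mu_t-E_tg_x^*|_2\to0\qquad(t\uparrow T).\tag{2.14}$$

Outside case (iii), only $(\Lambda_0,\nu)\ne0$ is asserted, as in [4], and not $(\Lambda_0,p)\neq0$.

The next result, proved in the appendix, constructs a scale for a large class of systems. Uniform continuity in $x$ is understood to be uniform in the other variables.

**Corollary 2.2.** *Let $u^*$ be optimal and assume (A1) and (A2). Suppose that*
$$\pi f=A\pi x+G\psi(t,x,u),\qquad\pi\sigma=G\gamma(t,x),\qquad\operatorname{rank}(G,AG,\dots,A^{m^*-1}G)=m^*,$$
*where $A,G$ are constant matrices and $\psi,\gamma$ are measurable as in (A1), with bounded continuous $x$-derivatives. Suppose that one of the following holds:*

- *(a) $0<\beta<1/2$;*
- *(b) $\beta=1/2$ and $\gamma_x$ is uniformly continuous in $x$;*
- *(c) $1/2<\beta<1$ and $\gamma_x=0$;*
- *(d) $\beta=1$, $\gamma_x=0$, and $\psi_x$ is uniformly continuous in $x$.*

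*Let $V\subset U'$ be such that, for some integrable $\phi\geq 1$ and some $R$, every $v\in V$ satisfies*
$$|\Delta^vf|_2+|\Delta^vf_0|_1\le\phi(t),\qquad|\Delta^v\psi|_2\le R(T-t)^{\beta-1}\qquad\text{for a.e. }t.$$
*Suppose finally that there are $\alpha>0$, $c<T$, and a process $\check z$ such that every process $z$ with $|z_t-\check z_t|_2\le\alpha(T-t)^{\beta-1}$ agrees a.e. on $[c,T]\times\Omega$ with an element of $\operatorname{co}\{\Delta^v\psi:v\in V\}$.*

*Then (i) and (ii) hold for a scale with $t_k=T(1-2^{-k})$, where "moderate" now means that $(T-t)^{1-\beta}|\Delta^v\psi|_2$ is essentially bounded. If $\check z=0$, then (iii) holds, with $e^{A^\top(T-t)}\mu_t$ in place of $\mu_t$ in (2.14).*

*Remark 2.3.* Theorem 2.1 of [4] is case (d) with $A=0$, $G=I$, $\gamma=0$, $f_0=0$, $g$ linear, and $V=U'$. The two closedness assumptions of [4] imply (A2), its global bounds allow constant $\phi$ and $R$, and its controllability condition is the one in the corollary, after halving $\alpha$. Every control is then moderate. The scale is $D_k=h_kI$, so $\mathcal Y$ is the space of integrals $\int_0^Tz\,dt$ with $\operatorname{ess\,sup}_t|z_t|_2<\infty$, and such an integral has norm at most $2\operatorname{ess\,sup}_t|z_t|_2$. Thus (2.10) is the conclusion in [4].

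A system outside the scope of [4], but covered by (b) with $\check z=0$, is
$$dx^1=x^2\,dt,\qquad dx^2=(\psi^0(t,x)+u)\,dt+\gamma(t,x)\,dB,$$
with both coordinates restricted, $f_0=-|u|^\kappa$, $1\le\kappa<2$, and all real controls satisfying (2.3) allowed. Here $V=\{v:|v_t-u_t^*|_2\le(T-t)^{-1/2}\}$.

We turn to control in the diffusion coefficient. Keep the restriction $\pi x_T=\tilde y$, and consider
$$\begin{gathered}dx=(f(t,x,u_t)+\Gamma_tw_t)\,dt+\sigma(t,x,u_t)\,dB,\\ J(u,w)=E\Big[\int_0^T\big(f_0(t,x_t,u_t)-c(t,w_t)\big)dt+g(x_T)\Big].\end{gathered}\tag{2.15}$$
The steering control $w$ ranges over a Euclidean space. For some scale, assume the following.

**(D1)** Conditions (A1) and (S1) hold, except that integrability of $\sigma$ is now part of admissibility. The functions $f,\sigma,f_0,g$ are $C^2$ in $x$. Their second derivatives are bounded, and so are $Nf_{xx}$ and $N'\sigma_{xx}$.

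**(D2)** The functions $\Gamma$ and $c$ are deterministic and Borel, and $c$ is $C^2$ in $w$. There are an integrable $\lambda$ and a bounded Borel matrix function $S$ such that
$$|\Gamma_t|+|c(t,0)|+|c_w(t,0)|+|c_{ww}(t,w)|\le\lambda(t),\qquad|N_t\Gamma_t|\le M,$$
$$\int_{I_k}\pi\Gamma_tS_t\,dt=D_k\qquad(k\ge0).$$

A pair $(u,w)$ is admissible if $u$ is $U$-valued, (2.3) holds, and $E\int_0^T(|\sigma(t,0,u_t)|^2+\lambda|w_t|^2)\,dt<\infty$.

For instance, take $t_k=T(1-2^{-k})$, $\Gamma_t=(T-t)^{-1/2}\pi^\top$, and $D_k=h_k^{1/2}I$. Then $S$ exists, and the bounds involving $N,N'$ follow from the others. If $\pi\sigma_x=0$, the same is true for $\Gamma=\pi^\top$ and $D_k=h_kI$.

Let $(u^*,w^*)$ be optimal, let $s<T$, and let $\eta$ be bounded, $X$-valued, and $\Phi_s$-measurable. A *correction* of $\eta$ is a process $v$ on $[s,T]$, with $\sup_t|v_t|_\kappa<\infty$ for all $\kappa<\infty$, such that
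$$dy=(f_x^*y+\Gamma v)\,dt+\sigma_x^*y\,dB,\qquad y_s=\eta,\qquad\pi y_T=0.\tag{2.16}$$
Corrections exist by Lemma 4.1. As in the accessory problem of the calculus of variations, put
$$\begin{gathered}Z(v)=\int_s^T\big(H_{xx}^*(y,y)-c^*_{ww}(v,v)\big)dt+g^*_{xx}(y_T,y_T),\\ \mathcal P_s(\eta)=\operatorname*{ess\,sup}_{v}E_sZ(v),\end{gathered}\tag{2.17}$$
where $v$ runs through the corrections of $\eta$. Corrections can be pasted along sets in $\Phi_s$, so $\mathcal P_s(\eta)=\mathcal P_s(\eta')$ on $\{\eta=\eta'\}$. This extends the definition to unbounded $\eta$.

**Theorem 2.4.** *Assume (D1) and (D2). Let $(u^*,w^*)$ maximize (2.15) among the admissible pairs with $\pi x_T=\tilde y$. Then (2.9), with $\Lambda_0=1$, has a solution satisfying (2.14) for a martingale $\mu$ with $\sum_k|D_k^\top\mu_{t_k}|_2<\infty$, and $c_w^*=\Gamma^\top p$ a.e. The variables $Z(v)$ are integrable. For every $u\in U$, for a.e. $s$, a.s.,*
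$$H(s,x^*_s,u)-H(s,x^*_s,u^*_s)+\frac12\sum_j\mathcal P_s\big(\sigma^j(s,x_s^*,u)-\sigma^j(s,x^*_s,u^*_s)\big)\le0.\tag{2.18}$$

*Remark 2.5.* Without a terminal restriction one may use $v=0$, and $E_sZ(0)=\langle P_s\eta,\eta\rangle$, where $P_s$ is Peng's second adjoint process [2]. With the restriction, $v=0$ is usually not a correction. Example 3 shows that $\mathcal P_s$ cannot be replaced by Peng's form.

## 3. Proof of Theorem 2.1

Three lemmas come first, followed by six steps (A)–(F). Two standard facts about stochastic equations are recorded as Lemmas A and B in the appendix.

For a continuous process $z$ with $z_0=0$, put
$$[z]=\sup_k|D_{k+1}^{-1}\pi(z_{t_{k+1}}-z_{t_k})|_2,\qquad\|z\|_*=\|z\|_2+[z].$$
For $\nu\in\mathcal Y^*$, with norm $|\nu|$, put
$$\tau_l(\nu)=\sup\Big\{\nu\Big(\sum_{k\ge l}D_k\eta_k\Big):\eta_k\in\mathbb B_k\Big\}.$$
Let $\{u\ne v\}$ denote the Borel set of $t$ for which $P(u_t\ne v_t)>0$. Identify controls that agree a.e., and put
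$$d(u,v)=\sup_kh_k^{-1}\operatorname{meas}(I_k\cap\{u\ne v\}).$$

**Lemma 3.1.** *For $t<T$, the space $L_2(\Phi_t;Y)$ is continuously embedded in $\mathcal Y$. There are constants $C_l$ with $|\nu|\le C_l\tau_l(\nu)$.*

*If $[z]<\infty$, then $\pi z_T\in\mathcal Y$ and $|\pi z_T|_{\mathcal Y}\le[z]$. If also $z=0$ on $[0,t_l]$, then $|\nu(\pi z_T)|\le\tau_l(\nu)[z]$. When $dz=a\,dt+b\,dB$,*
$$[z]\le\sup_k\Big\{h_k^{-1}\int_{I_k}|Na|_2\,dt+\Big(h_k^{-1}\int_{I_k}|N'b|_2^2\,dt\Big)^{1/2}\Big\}.\tag{3.1}$$

*Proof.* For $\eta\in L_2(\Phi_t;Y)$ and $t\le t_k$, write $\eta=D_k(D_k^{-1}\eta)$. In the same way, the terms with $k<l$ in (2.7) can be moved into the term $k=l$. This gives $C_l=1+\sum_{k<l}|D_l^{-1}D_k|$.

Next, $\pi z_T=\sum_kD_{k+1}\eta_{k+1}$, where $\eta_{k+1}=D_{k+1}^{-1}\pi(z_{t_{k+1}}-z_{t_k})$ is $\Phi_{t_{k+1}}$-measurable. This proves the assertions about $\pi z_T$. Finally, (3.1) follows from (2.4) and Itô's isometry. □

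**Lemma 3.2.** *Let $I$ be a bounded interval and let $a^i$ be finitely many processes with $\int_I|a^i|_2dt<\infty$. Let $\theta_i\ge0$, $\sum\theta_i\le1$, and $\varepsilon>0$. There are disjoint Borel sets $O_i\subset I$ with $\operatorname{meas}O_i=\theta_i\operatorname{meas}I$ and*
$$\Big\|\int_0^\cdot1_I\sum_i(1_{O_i}-\theta_i)a^i\,dt\Big\|_2\le\varepsilon.$$

*Proof.* Divide $I$ into $n$ equal cells and give $O_i$ the fraction $\theta_i$ of each cell. The primitives of $1_I(1_{O_i}-\theta_i)$ tend uniformly to zero as $n\to\infty$. Hence the displayed norm tends to zero if each $a^i$ is an $L_2$-valued step function of $t$. Such functions are dense in $L_1(I;L_2)$, and the norm is always at most $\sum_i\int_I|a^i|_2dt$. □

**Lemma 3.3.** *Let $u^n,u\in U'$ have states $x^n,x$, with $d(u^n,u)\to0$ and $\|x^n-x\|_2\to0$. Let $f_x^n$ be the average of $f_x(t,x+\vartheta(x^n-x),u^n)$ over $\vartheta$ with respect to a fixed probability measure on $[0,1]$. Define $\sigma_x^n,f_{0x}^n,g_x^n$ likewise, and take derivatives without the index $n$ along $(x,u)$. Suppose that*
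$$dz^n=(f^n_xz^n+a^n)\,dt+\sigma_x^nz^n\,dB,\qquad dz=(f_xz+a)\,dt+\sigma_xz\,dB,$$
*with zero initial values, $\int_0^T(|a|_2+|a^n|_2)dt<\infty$, and $\|\int_0^\cdot(a^n-a)dt\|_*\to0$. Then $\|z^n-z\|_*\to0$ and*
$$E\Big[\int_0^Tf^n_{0x}z^ndt+g^n_xz^n_T\Big]\to E\Big[\int_0^Tf_{0x}z\,dt+g_xz_T\Big].$$

*Proof.* The difference $e=z^n-z$ satisfies
$$de=\big(f_x^ne+(f_x^n-f_x)z+a^n-a\big)dt+\big(\sigma^n_xe+(\sigma_x^n-\sigma_x)z\big)dB.$$
The coefficients $f_x^n,\sigma_x^n$ are bounded and converge in measure. Therefore
$$E\int_0^T\big(|(f_x^n-f_x)z|^2+|(\sigma_x^n-\sigma_x)z|^2\big)dt\to0,\tag{3.2}$$
and Lemma A gives $\|e\|_2\to0$.

By (3.1) and (S1), the terms containing $e$ contribute at most $2M\|e\|_2$ to $[e]$. The contribution of $a^n-a$ tends to zero by hypothesis. For the two terms containing $z$, the expression in braces in (3.1) tends to zero for each fixed $k$, by (3.2). Given $\varepsilon$, take $\delta,b$ from (S2). For all $k$ with $t_k\ge b$, each of these two terms contributes at most
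$$\varepsilon\|z\|_2+2M\Big|\sup_t|z_t|\,1_{\{\sup_t|x^n_t-x_t|>\delta\}}\Big|_2+2M\|z\|_2\,d(u^n,u).$$
The last two summands tend to zero, so $[e]\to0$.

Finally, (A1) and uniform integrability give $f^n_{0x}\to f_{0x}$ in $L_2(dt\times P)$ and $g^n_x\to g_x$ in $L_2$. This proves the last assertion. □

### (A) Bounds and Completeness

Let $\mathcal A_0=\mathcal A(\phi,R)$ be the class in (C). Fix $\mathcal A=\mathcal A(\phi',R')$ with $\phi'\ge\phi$ and $R'\ge R$. Constants $C'$ may depend on $\mathcal A$, while constants $C$ do not.

By Lemma A, $\|x^u-x^*\|_2\le C'$ on $\mathcal A$. For $u,v\in\mathcal A$, assumptions (A1) and (S1) give
$$\begin{gathered}a^{v,u}=\Delta^vf-\Delta^uf+b,\qquad a_0^{v,u}=\Delta^vf_0-\Delta^uf_0+b_0,\\ |b|_2+|Nb|_2+|b_0|_1\le C'\|x^u-x^*\|_2.\end{gathered}\tag{3.3}$$
Thus $|a^{v,u}|_2+|a_0^{v,u}|_1\le C'\phi'$ and $|Na^{v,u}|_2\le C'$. By Lemma 3.1, $\pi q^{v,u}_T\in\mathcal Y$.

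Both $a^{v,u}$ and $a_0^{v,u}$ vanish outside $\{u\ne v\}$. Hence Lemma A and (3.1) yield
$$\|x^v-x^u\|_*+|J(v)-J(u)|\le C'\bar d(u,v),\qquad\bar d(u,v):=d(u,v)+\int_{\{u\ne v\}}\phi'dt.\tag{3.4}$$
Since $\operatorname{meas}\{u\ne v\}\le Td(u,v)$, we have $\bar d\to0$ when $d\to0$. So $J$ and the map $u\mapsto\pi x_T^u-\tilde y\in\mathcal Y$ are continuous on $(\mathcal A,d)$.

This metric space is complete. From a Cauchy sequence choose a subsequence with $\sum d(u^n,u^{n+1})<\infty$. The sets
$$O_n=\{t:u^i_t=u^n_t\text{ a.s. for all }i\ge n\}$$
increase to a set of full measure. Let $u=u^n$ on $O_n\setminus O_{n-1}$, where $O_0=\emptyset$, and let $u=u^*$ on the remaining null set. Then $u$ inherits the bounds defining $\mathcal A$, which imply (2.3). By (A2), $u\in\mathcal A$, and $d(u^n,u)\le\sum_{i\ge n}d(u^i,u^{i+1})\to0$.

### (B) Realization of the Linear Variations

Let $u\in\mathcal A$, and take finitely many $v^i\in\mathcal A$ with weights $\theta_i\ge0$, $\sum\theta_i=1$. For $0<\delta<1$ we construct $u^\delta\in\mathcal A$ such that $d(u^\delta,u)\le\delta$ and, in $\mathbb R\times\mathcal Y$,
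$$\delta^{-1}\big(J(u^\delta)-J(u),\ \pi x_T^{u^\delta}-\pi x_T^u\big)\to\sum_i\theta_i\big(J'(v^i,u),\ \pi q_T^{v^i,u}\big).\tag{3.5}$$

On each $I_k$, apply Lemma 3.2 to $(a^{v^i,u},Ea_0^{v^i,u})$, with fractions $\delta\theta_i$ and accuracy $\delta^22^{-k}/(1+|D_{k+1}^{-1}|)$. Let $O_i$ be the union over $k$ of the sets obtained. Put $u^\delta=v^i$ on $O_i$ and $u^\delta=u$ elsewhere. Then $d(u^\delta,u)\le\delta$, and
$$\Big\|\int_0^\cdot\Big(\delta^{-1}a^{u^\delta,u}-\sum_i\theta_ia^{v^i,u}\Big)dt\Big\|_*\le3\delta.$$
The expectation of the corresponding integral over $[0,T]$ for $a_0$ is at most $2\delta$ in absolute value.

The quotient $(x^{u^\delta}-x^u)/\delta$ solves the equation for $z^n$ in Lemma 3.3, with Lebesgue measure on $[0,1]$ and forcing term $\delta^{-1}a^{u^\delta,u}$. That lemma, together with (3.4) and Lemma 3.1, gives (3.5).

### (C) Approximate Multipliers

On $\mathbb R\times\mathcal Y$ let $\Psi(s,\xi)=\max\{s,|\xi|_{\mathcal Y}\}$, a sublinear Lipschitz function. For $\varepsilon>0$ put
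$$e(u)=\big(J(u^*)-J(u)+\varepsilon^2,\ \pi x_T^u-\tilde y\big).$$
The function $\Psi(e(u))$ is continuous on $\mathcal A$, is strictly positive by optimality, and equals $\varepsilon^2$ at $u^*$. Ekeland's principle [13] gives $u_\varepsilon\in\mathcal A$ with $d(u_\varepsilon,u^*)\le\varepsilon$ and
$$\Psi(e(u))\ge\Psi(e(u_\varepsilon))-\varepsilon d(u,u_\varepsilon)\qquad(u\in\mathcal A).$$
Write $e=e(u_\varepsilon)$. By (3.5), the directional derivative $\Psi'(e;\cdot)$ is at least $-\varepsilon$ on
$$\mathcal K=\operatorname{co}\{(-J'(v,u_\varepsilon),\pi q_T^{v,u_\varepsilon}):v\in\mathcal A\}.$$

The Mazur–Orlicz form of the Hahn–Banach theorem states that a sublinear function has a linear minorant with the same infimum on a given nonempty convex set. So there is a linear $\ell\le\Psi'(e;\cdot)\le\Psi$ with $\ell\ge-\varepsilon$ on $\mathcal K$.

Write $\ell(s,\xi)=\Lambda_\varepsilon s-\nu_\varepsilon(\xi)$. From $\ell\le\Psi$ we get $\Lambda_\varepsilon\ge0$ and $\Lambda_\varepsilon+|\nu_\varepsilon|\le1$. Since $\Psi'(e;-e)=-\Psi(e)$, we also have $\ell(e)\ge\Psi(e)>0$. Consequently
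$$\Lambda_\varepsilon+|\nu_\varepsilon|=1,\qquad\Lambda_\varepsilon J'(v,u_\varepsilon)+\nu_\varepsilon(\pi q_T^{v,u_\varepsilon})\le\varepsilon\quad(v\in\mathcal A).\tag{3.6}$$

### (D) An Estimate from Controllability

For $l\ge k_0$ put $\rho_l=\int_{t_l}^T\phi\,dt$ and $\xi_l=\sum_{k\ge l}D_k\zeta_k$. By (2.5) and (2.6), $\zeta_k$ is $\Phi_{t_{k+1}}$-measurable and $|D_{k+1}^{-1}D_k\zeta_k|_2\le R$. Hence $\xi_l\in\mathcal Y$.

Suppose that $u\in\mathcal A$, $\Lambda\ge0$, $\nu\in\mathcal Y^*$, and $\varepsilon\ge0$ satisfy $\Lambda J'(v,u)+\nu(\pi q_T^{v,u})\le\varepsilon$ for all $v\in\mathcal A$. We claim that, with constants independent of $l$,
$$\alpha\tau_l(\nu)+\nu(\xi_l)\le\varepsilon+\big(C\rho_l+C'\bar d(u,u^*)\big)\big(\Lambda+\tau_l(\nu)\big).\tag{3.7}$$

Take $\eta_k\in\mathbb B_k$ for $k\ge l$, and take $\varepsilon'>0$. By Lemma 3.2, each convex combination in (2.6) can be approximated using a single control in $\mathcal A_0$. So there are $v^k\in\mathcal A_0$ with
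$$\Big|D_{k+1}^{-1}\Big(\int_{I_k}\pi\Delta^{v^k}f\,dt-D_k(\zeta_k+\alpha\eta_k)\Big)\Big|_2\le\varepsilon'.$$
Let $v=u$ before $t_l$, and let $v=v^k$ on $I_k$ for $k\ge l$. Then $v\in\mathcal A$, and $q=q^{v,u}$ vanishes on $[0,t_l]$. By (3.3), (3.4), and Lemma A,
$$\|q\|_2+|J'(v,u)|\le C\rho_l+C'\bar d(u,u^*).$$
Using also (3.1), (S1), and $h_k^{-1}\int_{I_k}|N\Delta^uf|_2dt\le R'd(u,u^*)$, we get
$$\Big[q-\int_0^\cdot1_{[t_l,T]}\Delta^vf\,dt\Big]\le C\rho_l+C'\bar d(u,u^*).$$
Lemma 3.1 and the choice of $v^k$ now give
$$\nu(\pi q_T)\ge\nu(\xi_l)+\alpha\nu\Big(\sum_{k\ge l}D_k\eta_k\Big)-\big(\varepsilon'+C\rho_l+C'\bar d(u,u^*)\big)\tau_l(\nu).$$
The left side is at most $\varepsilon+\Lambda|J'(v,u)|$. Letting $\varepsilon'\to0$ and taking the supremum over $(\eta_k)$ proves (3.7).

### (E) Passage to the Limit

Fix $l$ so large that $C\rho_l\le\alpha/4$ in (3.7). This choice does not depend on $\mathcal A$. For small $\varepsilon$, also $C'\bar d(u_\varepsilon,u^*)\le\alpha/4$, and then
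$$\tfrac\alpha2\tau_l(\nu_\varepsilon)\le\varepsilon+\tfrac\alpha2\Lambda_\varepsilon+|\nu_\varepsilon(\xi_l)|.$$
By Lemma 3.1 and (3.6), it follows that $\varepsilon+\Lambda_\varepsilon+|\nu_\varepsilon(\xi_l)|\ge c_0$, where $c_0>0$ does not depend on $\mathcal A$. A weak\* cluster point $(\Lambda_0,\nu)$ as $\varepsilon\to0$ therefore satisfies
$$\Lambda_0\ge0,\qquad\Lambda_0+|\nu|\le1,\qquad\Lambda_0+|\nu(\xi_l)|\ge c_0.\tag{3.8}$$

For fixed $v\in\mathcal A$, formulas (3.3) and (3.4) give
$$\Big\|\int_0^\cdot(a^{v,u_\varepsilon}-\Delta^vf)\,dt\Big\|_*+\int_0^T|a_0^{v,u_\varepsilon}-\Delta^vf_0|_1dt\le C'\bar d(u_\varepsilon,u^*)\to0.$$
Apply Lemma 3.3 with the unit mass at $\vartheta=1$. We obtain $J'(v,u_\varepsilon)\to J'(v,u^*)$, and $\pi q_T^{v,u_\varepsilon}\to\pi q_T^{v,u^*}$ in the norm of $\mathcal Y$. So (3.6) gives (2.10) on $\mathcal A$.

For each $\mathcal A$, the pairs satisfying (3.8), and satisfying (2.10) on $\mathcal A$, thus form a nonempty weak\* compact set. Finitely many classes are always contained in a single class, so these compact sets have a common point. This proves (i).

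### (F) The Adjoint Process and the Normal Case

Let $t\in I_k$ and $y=y^{t,\eta}$. Let $z=0$ before $t$ and $z=y-\eta$ afterwards. By Lemma A, (S1), and (3.1),
$$\|y\|_2+[z]\le C|\eta|_2,\qquad\|z\|_2\le C\sqrt{T-t}\,|\eta|_2.\tag{3.9}$$
By Lemma 3.1, the right side of (2.11) is a bounded linear functional of $\eta$. It therefore defines $p_t\in L_2(\Phi_t;X)$.

For $t\le b<T$, the flow property gives
$$E\langle p_t,\eta\rangle=E\Big[\langle p_b,y_b\rangle+\Lambda_0\int_t^bf^*_{0x}y\,ds\Big].$$
By Itô's formula, the solution of (2.9) on $[0,b]$ with terminal value $p_b$, supplied by Lemma B, satisfies the same identity. Its first component is thus a version of $p$. By uniqueness, these solutions fit together on $[0,T)$.

Let $v\in U'$, and let $O\subset[0,b]$ be a Borel set on which $|\Delta^vf|_2$ is bounded. The control equal to $v$ on $O$ and to $u^*$ elsewhere is moderate. Its variation $q$ equals $y^{b,q_b}$ after $b$. By (2.11) at $b$ and Itô's formula for $\langle p,q\rangle$ on $[0,b]$, inequality (2.10) becomes $\int_OE\Delta^vH\,dt\le0$. Hence $E\Delta^vH\le0$ a.e.

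To obtain (2.12), let $v=u$ on the set where (2.12) fails and $|f(t,0,u)|+|f_0(t,0,u)|\le n$, and let $v=u^*$ elsewhere. That set must be null for every $n$. This proves (ii).

Now let $\zeta_k=0$ for large $k$. Apply (3.7) with $u=u^*$ and $\varepsilon=0$. For all large $l$ we get
$$\tau_l(\nu)\le C\Lambda_0\rho_l.\tag{3.10}$$
If $\Lambda_0=0$, Lemma 3.1 would give $\nu=0$. So we may take $\Lambda_0=1$, and (3.10) holds for all $l$ after enlarging $C$.

Let $\mu_t$ represent the restriction of $\nu$ to $L_2(\Phi_t;Y)$. Then $\mu$ is a martingale. Testing $\nu$ on finite sums gives $\sum_{k\ge l}|D_k^\top\mu_{t_k}|_2\le\tau_l(\nu)$, and (2.13) follows. For $\xi=\sum D_k\eta_k$,
$$|\nu(\xi)-E\langle\mu_{t_l},\xi\rangle|=\Big|\nu\Big(\sum_{k>l}D_k(\eta_k-E_{t_l}\eta_k)\Big)\Big|\le\tau_l(\nu)\sup_k|\eta_k|_2\to0.$$
Finally, for $t\in I_k$, formulas (2.11) and (3.9) give
$$\begin{aligned}E\langle p_t-\pi^\top\mu_t-E_tg_x^*,\eta\rangle&=E\Big[\int_t^Tf^*_{0x}y\,ds+g^*_xz_T\Big]+\nu(\pi z_T)\\&\le C\big(\sqrt{T-t}+\tau_k(\nu)\big)|\eta|_2.\end{aligned}$$
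This proves (2.14). □

## 4. Proof of Theorem 2.4

A spike of length $\varepsilon$ in the diffusion coefficient displaces the state by an amount of order $\sqrt\varepsilon$. We remove the leading part of its effect on $\pi x_T$ by corrections, and the remainder by the following feedback.

**Lemma 4.1.** *Assume (D2). Let $\kappa\ge2$ and $s'\le t_l$. Let $F(t,e)$ and $\Sigma(t,e)$ be progressively measurable and uniformly Lipschitz in $e$, with*
$$|F|+|\Sigma|+|NF|+|N'\Sigma|\le C_1(|e|+\chi_t),\qquad\chi\ge0,\quad\|\chi\|_\kappa<\infty.$$
*Starting from $e_{s'}\in L_\kappa(\Phi_{s'};X)$, solve successively on the intervals of the scale*
$$de=(F(t,e)+\Gamma\tilde v)\,dt+\Sigma(t,e)\,dB,$$
*where $\tilde v=0$ before $t_l$ and $\tilde v_t=-S_tD_k^{-1}\pi e_{t_k}$ on $I_k$, $k\ge l$. Then $e$ extends continuously to $T$, $\pi e_T=0$, and*
$$\|e\|_\kappa+\sup_t|\tilde v_t|_\kappa\le C(|e_{s'}|_\kappa+\|\chi\|_\kappa).$$
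*The constant depends only on $C_1,l,\kappa$, and the data in (D2).*

*Proof.* For $k\ge l$, put $m_k=|\sup_{s'\le t\le t_k}|e_t||_\kappa+\|\chi\|_\kappa$. By (D2), $\int_{I_k}\pi\Gamma\tilde v\,dt=-\pi e_{t_k}$, so
$$\pi e_{t_{k+1}}=\int_{I_k}\pi F\,dt+\int_{I_k}\pi\Sigma\,dB.$$
The Burkholder–Davis–Gundy inequality gives $|D_k^{-1}\pi e_{t_k}|_\kappa\le Cm_k$ for $k>l$. Enlarging $C$ covers $k=l$. By Lemma A on $[s',t_k]$,
$$m_k\le C\Big(|e_{s'}|_\kappa+\|\chi\|_\kappa+\sum_{l\le i<k}m_i\int_{I_i}\lambda\,dt\Big).$$
Since $\lambda$ is integrable, the discrete Gronwall inequality proves the asserted bound. The integrals defining $e$ therefore converge at $T$, and $|\pi e_{t_k}|_\kappa\le C|D_k|m_k\to0$. □

Taking $F=f_x^*e$, $\Sigma=\sigma_x^*e$, and $\chi=0$ shows that corrections exist.

### (A) The First Adjoint Process

Freeze $u=u^*$ and regard $w$ as the control, in the set defined by $\operatorname{ess\,sup}_t|w_t-w^*_t|_2\le1$. Assumptions (A1), (A2), (S1), and (S2) hold. All these controls satisfy (2.5) with $R=M$ and the integrable function $\phi=1+\lambda(3+|w^*|_2)$. The controls $w^*+\alpha S\eta1_{I_k}$, with $\eta\in\mathbb B_k$ and $\alpha=1/\sup|S|$, give (C) with $\zeta_k=0$.

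Theorem 2.1 supplies $p,r,\nu,\mu$ with $\Lambda_0=1$, and $\tau_k(\nu)\to0$ by (3.10). Apply its maximum condition to $w^*+z/n$, where $|z|\le1$, and let $n\to\infty$. This gives $c_w^*=\Gamma^\top p$ a.e.

### (B) Integrability of the Hessian

Put $\mathcal H_t=\sup_x|H_{xx}(t,x,u_t^*)|$. We show that
$$\int_0^T|\mathcal H_t|_2\,dt<\infty.\tag{4.1}$$
Write $d\mu=\varrho\,dB+d\mu^\perp$, with $\mu^\perp$ orthogonal to $B$, and put
$$\Xi_t=h_k^{-1}|D_{k+1}^\top\mu_t|+h_k^{-1/2}|D_{k+1}^\top\varrho_t|\qquad(t\in I_k).$$
The martingale property and Itô's isometry give $\int_{I_k}|\Xi|_2dt\le2|D_{k+1}^\top\mu_{t_{k+1}}|_2$. Hence $\int_0^T|\Xi|_2dt<\infty$.

Let $\bar p=p-\pi^\top\mu$ and $\bar r=r-\pi^\top\varrho$. By (2.14), $\sup_{t<T}|\bar p_t|_2<\infty$. By (D1),
$$|H_x^*|+\mathcal H\le C(1+|x^*|+|\bar p|+|\bar r|+\Xi).$$
The drift of $\bar p$ is $-H_x^*$. Itô's formula for $|\bar p|^2$ gives, uniformly in $b<T$,
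$$E\int_0^b|\bar r|^2dt\le E|\bar p_b|^2+2E\int_0^b|\bar p||H_x^*|\,dt\le C+C\Big(E\int_0^b|\bar r|^2dt\Big)^{1/2}.$$
Thus $E\int_0^T|\bar r|^2dt<\infty$, and (4.1) follows. The solutions of (2.16) have $\|y\|_\kappa<\infty$ for all $\kappa$, so Hölder's inequality gives $Z(v)\in L_{3/2}$.

### (C) Perturbations Satisfying the Restriction

Fix $u\in U$ and an integer $n$. Let $\hat u=u$ where $|\Delta^uf|+|\Delta^u\sigma|+|\Delta^uf_0|\le n$, and let $\hat u=u^*$ elsewhere. Write $\Delta=\Delta^{\hat u}$.

Almost every $s<T$ is a Lebesgue point of the $L_1(\Omega)$-valued map $t\mapsto(\Delta\sigma_t,\Delta H_t)$. Fix such an $s$, a set $\Omega'\in\Phi_s$, and corrections $v^j$ of $\Delta\sigma^j_s$, with states $y^j$. Fix $l$ with $t_l>s$, and let $0<\varepsilon<t_l-s$.

Put $u^\varepsilon=\hat u$ on $[s,s+\varepsilon)\times\Omega'$ and $u^\varepsilon=u^*$ elsewhere. On $[s+\varepsilon,T]$ define
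$$\bar y=\sum_j\xi_jy^j,\qquad\bar v=\sum_j\xi_jv^j,\qquad\text{where }\xi_j=1_{\Omega'}(B^j_{s+\varepsilon}-B^j_s).$$
The $\xi_j$ are $\Phi_{s+\varepsilon}$-measurable, so $(\bar y,\bar v)$ solves the differential equation in (2.16) on this interval. Moreover,
$$\pi\bar y_T=0,\qquad\|\bar y\|_8+\sup_t|\bar v_t|_8=O(\sqrt\varepsilon).$$

Let $\delta x$ denote the perturbed state minus $x^*$. Use $w^\varepsilon=w^*$ before $s+\varepsilon$, and $w^\varepsilon=w^*+\bar v+\tilde v$ afterwards. Here $\tilde v$ is the feedback of Lemma 4.1 for $e=\delta x-\bar y$, with $s'=s+\varepsilon$,
$$F(t,e)=f(t,x^*+\bar y+e,u^*)-f^*-f_x^*\bar y,$$
and $\Sigma$ defined from $\sigma$ in the same way. By (D1), the lemma applies with $\chi=|\bar y|^2$ and with $C_1$ independent of $\varepsilon$. Note that $\|\chi\|_4=O(\varepsilon)$.

On $[s,s+\varepsilon]$, Lemma A gives $\|\delta x\|_4=O(\sqrt\varepsilon)$. Therefore, in $L_4$,
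$$\delta x_{s+\varepsilon}=1_{\Omega'}\int_s^{s+\varepsilon}\Delta\sigma_t\,dB+O(\varepsilon)=\sum_j\xi_j\Delta\sigma^j_s+o(\sqrt\varepsilon).$$
The last step uses boundedness of $\Delta\sigma$ and the choice of $s$, which give
$$E\Big|\int_s^{s+\varepsilon}(\Delta\sigma_t-\Delta\sigma_s)\,dB\Big|^4\le C\varepsilon\int_s^{s+\varepsilon}E|\Delta\sigma_t-\Delta\sigma_s|^4dt=o(\varepsilon^2).$$
Since $y^j_{s+\varepsilon}\to\Delta\sigma_s^j$ in $L_8$, we have $|e_{s+\varepsilon}|_4=o(\sqrt\varepsilon)$. Lemma 4.1 yields
$$\|e\|_4+\sup_t|\tilde v_t|_4=o(\sqrt\varepsilon),\qquad\pi\delta x_T=0.\tag{4.2}$$
Thus $(u^\varepsilon,w^\varepsilon)$ is admissible and satisfies the restriction exactly.

### (D) Expansion of the Criterion

Let the prefix $\delta$ denote the perturbed value minus the optimal value, with $p,r$ held fixed in $H$. Itô's formula and $c_w^*=\Gamma^\top p$ give
$$E\langle p_{t_k},\delta x_{t_k}\rangle=E\int_0^{t_k}\big(\delta H-\delta f_0+c_w^*\delta w-H_x^*\delta x\big)dt.\tag{4.3}$$
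After $t_l$ we have $u^\varepsilon=u^*$ and $\sup_t|\delta w_t|_2<\infty$. So (4.2), Lemma 3.1, (S1), and $|N\Gamma|\le M$ imply
$$|E\langle\mu_{t_k},\pi\delta x_{t_k}\rangle|=|\nu(\pi\delta x_T-\pi\delta x_{t_k})|\le C\tau_k(\nu)\to0.$$
By (2.14), the left side of (4.3) tends to $E[g_x^*\delta x_T]$. Hence
$$\delta J=E\int_0^T\big[(\delta H-H_x^*\delta x)-(\delta c-c_w^*\delta w)\big]dt+E[\delta g-g_x^*\delta x_T].\tag{4.4}$$
The integral converges absolutely, since after the spike its integrand is bounded by $\mathcal H|\delta x|^2+\lambda|\delta w|^2$.

On $[s,s+\varepsilon]$, the integrand differs from $1_{\Omega'}\Delta H$ by at most
$$C(1+|x^*|+|\delta x|+|p|+|r|)\,|\delta x|.$$
The expected integral of this error is $o(\varepsilon)$, by the Cauchy–Schwarz inequality and local square integrability of $p,r$. This interval therefore contributes $\varepsilon E[1_{\Omega'}\Delta H_s]+o(\varepsilon)$.

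For the remaining terms, use Taylor's formula with integral remainder. Replacing $H_{xx}$ by $H_{xx}^*$ causes an error of at most
$$\|\delta x\|_4^2\int_s^T\!\!\int_0^1|H_{xx}(t,x^*+\vartheta\delta x,u^*)-H^*_{xx}|_2\,d\vartheta\,dt.$$
This is $o(\varepsilon)$ by (4.1) and dominated convergence. The same argument applies to $c$ and $g$. By (4.2), replacing $(\delta x,\delta w)$ by $(\bar y,\bar v)$ causes a further error $o(\varepsilon)$.

Let $Z_{ij}\in L_{3/2}$ be the symmetric bilinear form of (2.17), evaluated at $(y^i,v^i)$ and $(y^j,v^j)$. The part of its integral over $[s,s+\varepsilon]$ tends to zero in $L_{3/2}$. We obtain
$$\delta J=\varepsilon E[1_{\Omega'}\Delta H_s]+\tfrac12\sum_{i,j}E[\xi_i\xi_jZ_{ij}]+o(\varepsilon).$$
The variables $Q_{ij}=\xi_i\xi_j/\varepsilon-1_{\{i=j\}}1_{\Omega'}$ are bounded in $L_3$, are $\Phi_{s+\varepsilon}$-measurable, and satisfy $E_sQ_{ij}=0$. Right continuity of the filtration gives
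$$E[Q_{ij}Z_{ij}]=E\big[Q_{ij}(E_{s+\varepsilon}Z_{ij}-E_sZ_{ij})\big]\to0.$$
Since $\delta J\le0$ and $\Omega'\in\Phi_s$ is arbitrary,
$$\Delta H_s+\tfrac12\sum_jE_sZ(v^j)\le0\qquad\text{a.s.}$$
The exceptional set of times does not depend on the corrections. Take the essential supremum over each $v^j$, and then let $n\to\infty$. This gives (2.18). □

## 5. Examples

In the examples, $B$ is one-dimensional and all states start at zero.

**Example 1 (the multiplier need not be square integrable).** Let $0<a<1/2$. Maximize $-\frac12E\int_0^T(T-t)^au^2dt$ over all real controls satisfying (2.3), subject to $dx=u\,dt+dB$ and $x_T=0$. Put
$$\mu_t=-(1-a)\int_0^t(T-s)^{a-1}dB_s,\qquad u_t^*=(T-t)^{-a}\mu_t.$$
Then $|\mu_t|_2$ has exact order $(T-t)^{a-1/2}$ near $T$, and $x^*_t=-(T-t)^{1-a}\mu_t/(1-a)\to0$.

For any feasible $u$, the Cauchy–Schwarz inequality gives $|x_b^u-x_b^*|_2=O((T-b)^{(1-a)/2})$. By concavity,
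$$J(u)-J(u^*)\le-E\int_0^T\mu(u-u^*)\,dt=-\lim_{b\uparrow T}E[\mu_b(x^u_b-x^*_b)]=0.$$
So $u^*$ is optimal. Corollary 2.2(b) applies with $\check z=0$, $D_k=h_k^{1/2}$, and $\phi=C(T-t)^{a-1}$. Condition (2.12) forces $p=\mu$. Thus no multiplier in $L_2$ exists, and the order in (2.13) is attained.

**Example 2 (the exponent $1/2$ is sharp).** Let $1/2<\beta\le1$. Maximize $Ez_T$ subject to
$$dx=u\,dt+z\,dB,\qquad dz=v\,dt,\qquad x_T=0,\qquad|u_t|_2\le(T-t)^{\beta-1},\qquad|v|\le1.$$
For a feasible control, $\int_t^Tz\,dB=E_t\int_t^Tu\,ds-\int_t^Tu\,ds$. Hence
$$\int_t^T|z_s|_2^2\,ds\le\beta^{-2}(T-t)^{2\beta},$$
which forces $z_T=0$. So $(u,v)=(0,0)$ is optimal.

All hypotheses of Corollary 2.2(c) or (d) hold with $\check z=0$, except that the derivative of $\gamma$ is a nonzero constant. The maximum condition forces $p=0$, whereas (2.14) requires its second component to tend to $1$. Thus the normal form of the principle fails for every $\beta\in(1/2,1]$ if state dependent noise is allowed in the restricted states.

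**Example 3 (Peng's inequality fails).** Let $a>0$ and $U=\{0,1\}$. Maximize
$$E\int_0^T\big(a(T-t)u-\tfrac12w^2\big)dt\quad\text{subject to}\quad dx=(z+w)\,dt,\quad dz=u\,dB,\quad x_T=0.$$
Assumptions (D1) and (D2) hold with dyadic times and $D_k=h_k$. Multiply $\int_0^T(z+w)dt=0$ by $z_T$ and take expectations. As $z$ is a martingale, $E\int zw\,dt=-E\int z^2dt$. Therefore
$$E\int_0^Tw^2dt\ge E\int_0^Tz^2dt=E\int_0^T(T-t)u\,dt,$$
with equality for $w=-z$. So $(u,w)=(0,0)$ is optimal exactly when $a\le1/2$.

For this pair, $c_w^*=\Gamma^\top p$, (2.9), and (2.14) force $p=r=0$. Then $H_{xx}^*=0$ and Peng's second adjoint process vanishes. His inequality would require $a\le0$, so it fails at an optimum when $0<a\le1/2$.

A correction of $\eta=(0,1)$ must satisfy $\int_s^Tv\,dt=-(T-s)$, so $\mathcal P_s(\eta)=-(T-s)$. Hence (2.18) reads $a\le1/2$, which is the exact condition for optimality.

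## Appendix

**Lemma A.** *Let $\kappa\ge2$. On an interval $[s,s']\subset[0,T]$, let $dz=(a+a')\,dt+(b+b')\,dB$, where $|a'|+|b'|\le C_1|z|$. Then*
$$\|z\|_\kappa\le C\Big(|z_s|_\kappa+\Big\|\int_s^\cdot a\,dt\Big\|_\kappa+\Big|\Big(\int_s^{s'}|b|^2dt\Big)^{1/2}\Big|_\kappa\Big),$$
*where $C$ depends only on $C_1,\kappa,T$, and the dimensions.*

*Proof.* Let $K$ be the expression in parentheses. Stop $z$ when $|z|$ first exceeds a given level, and put $\varphi(t)=E\sup_{s\le t'\le t}|z_{t'}|^\kappa$ for the stopped process. The Hölder and Burkholder–Davis–Gundy inequalities give $\varphi(t)\le CK^\kappa+C\int_s^t\varphi$. Apply Gronwall's inequality and let the level tend to infinity. □

**Lemma B.** *On $[0,b]$, a linear backward equation with bounded coefficients, free term in $L_2(dt\times P)$, and terminal value in $L_2(\Phi_b)$ has a unique solution $(p,r,p^\perp)$ in the class described after (2.9).*

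This is the linear case of the existence theorem for general filtrations in El Karoui, Peng, and Quenez [17, Section 5.1].

*Proof of Corollary 2.2.* Replace $\pi x$ by $e^{A(T-t)}\pi x$, leaving the other coordinates unchanged. This preserves (A1), (A2), and terminal values. The new restricted coordinates have differential $K_t(\psi\,dt+\gamma\,dB)$, where $K_t=e^{A(T-t)}G$. Put
$$t_k=T(1-2^{-k}),\qquad W_k=h_k^{-1}\int_{I_k}K_tK_t^\top dt,\qquad D_k=h_k^\beta W_k^{1/2}.$$
The rank condition makes $W_k$ positive definite, and $\sum|D_k|<\infty$. We claim that, uniformly in $k$,
$$|W_k^{-1/2}K_t|+|W_{k+1}^{-1/2}K_t|\le C\qquad(t\in I_k).\tag{A.1}$$

For $\xi\in Y$ and $h\in[0,T]$, each component $\varphi$ of $s\mapsto G^\top e^{A^\top hs}\xi$ solves the scalar linear equation of order $m^*$ whose characteristic polynomial is that of $hA$. As $h$ ranges over $[0,T]$ and the initial data range over the unit sphere, the solutions of these equations form a compact subset of $C[0,4]$. None of them vanishes identically on $[1,2]$. Hence
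$$\sup_{[0,4]}\varphi^2\le C\int_1^2\varphi^2ds.$$
Taking $h=h_k$ gives $|K_t^\top\xi|^2\le C\langle W_k\xi,\xi\rangle$ whenever $T-t\le4h_k$. On $I_k$ we have $h_k<T-t\le2h_k=4h_{k+1}$, so (A.1) follows.

In the new coordinates, (A.1) gives, on $I_k$,
$$|Nf_x|\le Ch_k^{1-\beta}|\psi_x|,\qquad|N'\sigma_x|\le Ch_k^{1/2-\beta}|\gamma_x|,\qquad|N\Delta^vf|\le Ch_k^{1-\beta}|\Delta^v\psi|.$$
The first two bounds also hold for differences at two values of $x$. So (S1) and (S2) hold in each of the cases (a)–(d). The third bound shows that $V\subset\mathcal A(C\phi,CR)$, and that the controls described in the corollary are moderate.

For $t_k\ge c$ and $\eta\in\mathbb B_k$, put
$$z_t=\check z_t+\alpha'h_k^{\beta-1}K_t^\top W_k^{-1/2}\eta\,1_{I_k}(t).$$
By (A.1), $|z_t-\check z_t|_2\le\alpha(T-t)^{\beta-1}$ for some $\alpha'>0$ independent of $k$. Moreover,
$$D_k^{-1}\int_{I_k}Kz\,dt=\zeta_k+\alpha'\eta,\qquad\zeta_k:=D_k^{-1}\int_{I_k}K\check z\,dt.$$
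Thus (C) holds, with $\zeta_k=0$ when $\check z=0$.

Apply Theorem 2.1 and return to the original coordinates. Terminal variations are unchanged, while the restricted components of $p$ and $r$ are multiplied by $e^{A^\top(T-t)}$. This gives the stated conclusions. □
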